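# Evaluation of Active Feature Acquisition Methods without Reweighting: An Adaptive Spread Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

Active feature acquisition (AFA) agents are often evaluated by simulating them on incomplete records and blocking the acquisition of missing features. Blocking biases the simulation, and the semi-offline estimators of von Kleist et al. correct it with weights whose variance can grow exponentially in the number of acquisitions. We ask when the blocking itself can be arranged so that no weights are needed. Suppose that features are recorded at rate $p$, and that the agent acquires at most $k$ features and any given $t$ of them with probability at most $\kappa^t$. Up to the permitted error, this spread condition with $\kappa=p$ is necessary. We prove that it is sufficient, for every adaptive agent, once $p\ge\kappa\min\{k,\log(e/\kappa)\}\,k^{o(1)}$. This extends the spread lemma behind the fractional Kahn–Kalai theorem to adaptive algorithms. We also prove that this rate is optimal up to the factor $k^{o(1)}$, so the non-adaptive rate $O(\kappa\log k)$ fails for adaptive agents. Below the optimal rate, every estimator may need $\exp(\Omega(k\kappa/p))$ records, as weighting does. Above it, a constant number suffices.

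## 1 Introduction

An AFA agent decides, one step at a time, which costly features to measure before a prediction is made. Its expected cost at deployment usually has to be estimated from retrospective records in which other features were measured. This is the problem of active feature acquisition performance evaluation (AFAPE) [1, 2].

For static features, von Kleist et al. [1] run the agent on each record under a *blocked policy*, which avoids unrecorded features. They show that the plain average of the simulated costs is biased, and they derive inverse probability weighting (IPW) and double reinforcement learning (DRL) corrections. Their definition leaves much freedom in how to block. They also observe that a single record supports a very large number of trajectories, so there is much to choose from.

### 1.1 Paper Goal

We ask whether one can choose a single available trajectory from each record so that the chosen trajectory has nearly the deployment distribution. The simulated dataset could then be analyzed as if it came from a prospective study. We have two objectives: i) to find the positivity condition under which such a choice exists; and ii) to determine whether it matters that the agent reacts to feature values.

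### 1.2 Paper Outline and Contributions

Section 2 reviews related work, and Section 3 defines the problem. Section 4 derives a necessary condition, spread, and records what known methods give: the rate $O(k\kappa)$ in general, and $O(\kappa\log k)$ for agents that ignore feature values.

Section 5 contains the main result. Every spread agent can be simulated at rate $\kappa\log(e/\kappa)\,k^{o(1)}$, whatever the number of features. At a fixed recording rate, this widens the admissible range from $\kappa\lesssim1/k$ to $\kappa\le k^{-o(1)}$.

Section 6 shows that the factor $\min\{k,\log(1/\kappa)\}$ is needed up to a logarithm of $k$, even if arbitrary estimators are allowed. The longer proofs are in the appendices.

## 2 Background and Related Methods

### 2.1 Active Feature Acquisition Performance Evaluation (AFAPE)

Uncorrected blocking was used in [3, 4], and the semi-offline corrections are due to [1, 2]. Recent work studies training on incomplete data [5] and evaluation with tabular foundation models [6]. We are not aware of earlier work on which agents admit a faithful blocked simulation.

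### 2.2 Spread Distributions

The spread lemma [7, 8] states the following. Let $S$ be a random set of size at most $k$, where $k\ge2$, with $\mathbb P(T\subseteq S)\le\kappa^{|T|}$ for all $T$. If $p\ge c_0\kappa\log k$ for an absolute constant $c_0$, then a $p$-random set contains a member of the support of $S$ with probability at least $0.9$.

We borrow two ideas from its proofs. The first is to shrink the uncovered part of $S$ over about $\log k$ rounds. The second, from Mossel et al. [9], is to hide $S$ in noise and redraw it from the posterior. These proofs use the entire distribution of $S$. For an adaptive agent, that distribution depends on the missing values.

We also use the method of global hypercontractivity [13, 14], and a Poisson coupling of the kind known as soft local times [15]. The versions we need are proved here.

### 2.3 Sample-based Algorithms

Turning query algorithms into algorithms that read random coordinates is studied in coding theory and property testing [10, 11]. The closest work is by Goldberg, Gur and Saraogi [12], who handle adaptive decoders using spread distributions and a capped Horvitz–Thompson estimator. Their sampling rate contains a factor polynomial in the number of queries. Our concern is the dependence on that number, and we reproduce the whole distribution of the trajectory.

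## 3 Problem Definition

### 3.1 Retrospective Data

A record consists of a label $Y$, always observed features $X_o$, and the entries of $X_{(1)}\in\mathbb R^d$ on a set $R\subseteq[d]$. As in [1], measurements do not affect features or label, and $R$ is independent of $(X_{(1)},Y)$ given $X_o$. We condition on $X_o$ throughout and do not count its entries as acquisitions.

Let $\mathsf B_p$ be the law of the random set that contains each element of $[d]$ independently with probability $p$.

*Recording assumption:* $R\sim\mathsf B_p$.

This covers any known mechanism in which each feature $i$ is recorded with probability $p_i\ge p$ given $X_o$ and $R\cap[i-1]$. Retaining each recorded feature with probability $p/p_i$ then produces a set with law $\mathsf B_p$.

### 3.2 AFA Process

Let $\mathcal X$ be the set of possible feature vectors. An agent with *budget* $k$ acquires at most $k$ features. It chooses each one at random, given the values seen so far. Its *trajectory* $\tau$ is the sequence of acquired indices, $S=S(\tau)$ is the corresponding set, and $\nu_x$ is the law of $\tau$ when $X_{(1)}=x$. The probability $\nu_x(\tau)$ depends on $x$ only through $x_{S(\tau)}$.

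The agent is *non-adaptive* if $\nu_x$ does not depend on $x$. It is *ordered* if it acquires features in increasing order of index, as when features are tied to time points. An ordered agent may be adaptive.

The target is $J=\mathbb E[C]$, where the cost $C\in[0,1]$ is a function of $\tau$, the acquired values and $Y$. This includes rescaled acquisition and misclassification costs.

### 3.3 Problem Definition: Faithful Blocking

**Definition 1** (Blocked simulator). A blocked simulator is a randomized map from $(R,x_R)$ to a trajectory $\tau'$ with $S(\tau')\subseteq R$. Its *error* at rate $p$ is
$$\sup_{x\in\mathcal X}\ \mathrm{TV}\big(\mathrm{Law}_x(\tau'),\,\nu_x\big),\qquad R\sim\mathsf B_p.$$

The problem is to find the smallest rate at which a small error is possible.

**Remark 1** (Looking ahead). A blocked policy in [1] sees $R$ and the values it has acquired. A simulator may inspect all recorded values, and this extension is needed. Let the first $m$ features hold a permutation of the indices of $m$ further features. The agent acquires a uniform feature among the first $m$, and then the feature it points to. If the permutation is uniform, a policy that cannot look ahead finds the second feature recorded with probability $p$. Its error is therefore at least $1-p$. By Proposition 2 below, a simulator succeeds at rate $O(m^{-1/2})$.

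## 4 Reweighting View

### 4.1 Positivity

**Definition 2** (Spread). For a fixed $x$, an event $\mathcal G$ is *$\kappa$-spread* if
$$\mathbb P_x(\mathcal G,\ T\subseteq S)\le\kappa^{|T|}\qquad\text{for all }T\subseteq[d].$$
The event may depend on $x$, on the run of the agent, and on additional randomness. The agent is *$(\kappa,\delta)$-spread* if every $x\in\mathcal X$ admits a $\kappa$-spread event of probability at least $1-\delta$.

Individual steps of a spread agent may be deterministic. The agent of Remark 1 is $(m^{-1/2},0)$-spread.

**Proposition 1** (Necessity of spread). *If a blocked simulator has error at most $\delta$ at rate $p$, then the agent is $(p,\delta)$-spread.*

*Proof.* Let $\nu'_x$ be the law of $\tau'$. Choose $\mathcal G$ with $\mathbb P_x(\mathcal G,\tau)=\min\{\nu_x(\tau),\nu'_x(\tau)\}$. Then $\mathbb P_x(\mathcal G)\ge1-\delta$, and $\mathbb P_x(\mathcal G,T\subseteq S)\le\mathbb P(T\subseteq R)=p^{|T|}$. ∎

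### 4.2 Estimation and Simulation with Known Methods

For a fixed set $A$ and $V\sim\mathsf B_s$,
$$\mathbb P(A\cup V=u)=\mathsf B_s(u)\,s^{-|A|}\,\mathbb I(A\subseteq u).\tag{1}$$
Hence, if $V$ is independent of the agent, $S\cup V$ has density
$$L_s(u)=\mathbb E_x\big[s^{-|S|}\,\mathbb I(S\subseteq u)\big]$$
with respect to $\mathsf B_s$. We write $L_s^{\mathcal G}$ for the same expectation restricted to $\mathcal G$. If $\mathcal G$ is $\kappa$-spread and $|A|\le k$, then
$$\mathbb E_x\big[\mathbb I_{\mathcal G}\,(s^{-|S\cap A|}-1)\big]=\sum_{\emptyset\ne T\subseteq A}(1/s-1)^{|T|}\,\mathbb P_x(\mathcal G,T\subseteq S)\le(1+\kappa/s)^k-1.\tag{2}$$

Averaged over all simulations from one record, the IPW term of [1] equals $\sum_{\tau:S(\tau)\subseteq R}\nu_x(\tau)p^{-|S(\tau)|}C$. This is unbiased and at most $L_p(R)$. For a $(\kappa,0)$-spread agent and an independent copy $\tilde S$ of $S$, Eq. (2) gives
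$$\mathbb E\,L_p(R)^2=\mathbb E\,p^{-|S\cap\tilde S|}\le e^{k\kappa/p}.\tag{3}$$
Thus $O(e^{k\kappa/p})$ records suffice for constant accuracy. The next proposition collects two consequences of standard arguments.

**Proposition 2** (Baseline rates). *Let an agent with budget $k\ge2$ be $(\kappa,\delta)$-spread, and let $0<\varepsilon\le1/2$. A blocked simulator with error at most $\delta+\varepsilon$ exists if*

*a) $p\ge k\kappa/\varepsilon^2$, or*

*b) the agent is non-adaptive and $p\ge c_0\kappa\log(k)/\varepsilon^2$.*

*Proof.* a) Choose an available trajectory with probability proportional to $\nu_x(\tau)p^{-|S(\tau)|}$, and return the empty trajectory if all weights vanish. This would be exact if $R$ had density $L_p$. The error is therefore at most
$$\tfrac12\mathbb E|L_p(R)-1|\le\delta+\tfrac12\big(\operatorname{Var}L_p^{\mathcal G}(R)\big)^{1/2}.$$
By Eq. (2), the variance is at most $e^{\varepsilon^2}-1\le2\varepsilon^2$.

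b) By Strassen's theorem [16], the minimum of $\mathbb P(S\not\subseteq R)$ over couplings is the maximum over set families $\mathcal F$ of
$$\mathbb P(S\in\mathcal F)-\mathbb P(R\text{ contains a member of }\mathcal F).$$
If $\mathbb P(\mathcal G,S\in\mathcal F)\le\varepsilon$, this is at most $\delta+\varepsilon$. Otherwise, the law of $S$ given $\mathcal G\cap\{S\in\mathcal F\}$ is $(\kappa/\varepsilon)$-spread. The spread lemma, applied to $\lceil\log_{10}(1/\varepsilon)\rceil$ independent samples, then bounds the difference by $\varepsilon$. The coupling does not depend on $x$, so it defines a simulator. ∎

For an adaptive agent, the coupling in b) still exists for each $x$. Drawing from it, however, may require values that were not recorded.

## 5 Faithful Blocking View

### 5.1 Simulation

For $k\ge2$ and $0<\varepsilon\le1/2$, put $\Lambda=\log(\log(4k)/\varepsilon)$ and
$$\Gamma=\begin{cases}\exp\big(c_1\Lambda+c_1\sqrt{\Lambda\log k}\big)&\text{in general},\\ \exp(c_1\Lambda)&\text{for ordered agents},\end{cases}\tag{4}$$
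where $c_1$ is a sufficiently large absolute constant. For fixed $\varepsilon$, the first expression is $k^{o(1)}$ and the second is polylogarithmic in $k$.

**Theorem 1** (Adaptive spread lemma). *Let an agent with budget $k$ be $(\kappa,\delta)$-spread, with $0<\kappa\le1$. If*
$$p\ \ge\ \Gamma\,\kappa\log(e/\kappa),$$
*then it has a blocked simulator with error at most $\delta+\varepsilon$.*

Together with Proposition 1, this determines the critical rate of each individual agent, up to the factor $\Gamma\log(e/\kappa)$ and the slack $\varepsilon$ in the error.

The proof repeatedly replaces the agent by a more general object. A *procedure* makes finitely many random choices from finite sets, reads features along the way, and outputs a trajectory. It may be given some feature values for free. Every feature in its output must have been read or be free. Budget, order and spread refer to the features that it reads.

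The *history* of a procedure lists its choices, including the indices read. We use the following fact throughout.

*Locality:* The probability of a history depends on $x$ only through the free features and the features read in that history.

Continuous auxiliary randomness can be integrated out, by retaining only the indices read and the output.

Given a procedure with an event $\mathcal G$, we say that a second procedure with an event $\mathcal G'$ *reproduces it with loss $\eta$* if
$$\mathbb P_x(\mathcal G',\text{output}=\tau)\le\mathbb P_x(\mathcal G,\text{output}=\tau)\ \text{ for all }\tau,\qquad\mathbb P_x(\mathcal G')\ge\mathbb P_x(\mathcal G)-\eta.$$

Let $r=\lfloor\log_2k\rfloor+1$. The first lemma trades half of the budget for a random sample of features.

**Lemma 1** (Halving). *There is $\Gamma_0\ge e$ of the form (4) with the following property. Let $\mathcal A$ be a procedure with budget $m$, where $1\le m\le k$, and let $p'=\Gamma_0\kappa\le1/2$. Then there is a procedure $\mathcal A'$ that draws $W'\sim\mathsf B_{p'}$, receives $x_{W'}$ for free, and reads a set $F\subseteq[d]\setminus W'$ with $|F|\le m/2$. It is ordered if $\mathcal A$ is.*

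*For every $x$ and every $\kappa$-spread event $\mathcal G$, there is an event $\mathcal G'$ such that $(\mathcal A',\mathcal G')$ reproduces $(\mathcal A,\mathcal G)$ with loss $\varepsilon/(2r)$ and*
$$\mathbb P_x(\mathcal G',\ T\subseteq F\mid I\subseteq W')\le2^{|I|}\,(e^{1/r}\kappa)^{|T|}\qquad\text{for all }T,I.\tag{5}$$

We defer the proof to Appendix A. Lemma 1 cannot be iterated directly, because $F$ may be concentrated once $W'$ is fixed. We therefore let the procedure draw $W'$ privately from a larger sample $W$, and we fix only $W$. The second lemma shows that this preserves spread. It is the source of the factor $\log(e/\kappa)$.

**Lemma 2** (Smoothing). *Let $t_1,t_2\ge2$ and $p''=256\,t_1t_2\,p'\le1$. Let $W\sim\mathsf B_{p''}$, and let $W'$ retain each element of $W$ independently with probability $p'/p''$. Suppose that $h:2^{[d]}\to[0,1]$ and $0<\mu\le1$ satisfy $\mathbb E[h(W')\mid I\subseteq W']\le2^{|I|}\mu$ for all $I$. Then $G=\mathbb E[h(W')\mid W]$ satisfies*
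$$\mathbb E\,G^{t_2}\le\mathbb E[h(W')]\;\mu^{(t_2-1)(1-2/t_1)}.$$

The proof is in Appendix B.

*Proof of Theorem 1.* Put
$$t_1=2r\log(e/\kappa),\qquad t_2=1+r\log(4rk/\varepsilon),\qquad\kappa_j=e^{3j/r}\kappa,\qquad p''_j=256\,t_1t_2\Gamma_0\kappa_j.$$
For $c_1$ large enough, $\sum_{j<r}p''_j\le p$. In particular, $\Gamma_0\kappa_j\le1/2$ for $j<r$.

Consider a procedure with a $\kappa_j$-spread event $\mathcal G$. Apply Lemma 1, and generate its set $W'$ by thinning an independent set $W_j\sim\mathsf B_{p''_j}$. Write
$$G_T=\mathbb P_x(\mathcal G',T\subseteq F\mid W_j),\qquad\bar\kappa=e^{1/r}\kappa_j\le1.$$
By Eq. (5), Lemma 2 applies to $h(W')=\mathbb P_x(\mathcal G',T\subseteq F\mid W')$ with $\mu=\bar\kappa^{|T|}$. The choice of $t_1$ gives $\bar\kappa^{1-2/t_1}\le e^{-1/r}\kappa_{j+1}$. Hence
$$\mathbb E\big[G_T\,\mathbb I(G_T>\kappa_{j+1}^{|T|})\big]\le\frac{\mathbb E\,G_T^{t_2}}{\kappa_{j+1}^{|T|(t_2-1)}}\le\mathbb P_x(\mathcal G',T\subseteq F)\Big(\frac{\varepsilon}{4rk}\Big)^{|T|}.$$

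Remove from $\mathcal G'$ the event that $G_T>\kappa_{j+1}^{|T|}$ for some nonempty $T\subseteq F$. Summing the last display over $T$ shows that we remove probability at most
$$\big(1+\varepsilon/(4rk)\big)^k-1\le\varepsilon/(2r).$$
The remaining event is $\kappa_{j+1}$-spread conditionally on every value of $W_j$.

For each value of $W_j$, we now have a procedure with $x_{W_j}$ free, at most half the previous budget, and a $\kappa_{j+1}$-spread event. Averaged over $W_j$, it reproduces the previous procedure with loss $\varepsilon/r$.

Start from the agent and repeat. After at most $r$ rounds the budget is zero, so the final procedure uses only values on $W_0\cup\dots\cup W_{r-1}$. This union has law $\mathsf B_{\tilde p}$ with $\tilde p\le p$. The simulator thins $R$ to rate $\tilde p$, draws the sets $W_j$ given their union, and runs the final procedure. The events enter only the analysis, so the simulator need not know them.

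The output law restricted to the final event is dominated by $\nu_x$ and has mass at least $1-\delta-\varepsilon$. This bounds the total variation distance by $\delta+\varepsilon$. ∎

### 5.2 Estimation

Run the simulator once on each of $n$ independent records, and let $C'_1,\dots,C'_n$ be the simulated costs. The estimator is their plain average,
$$J_{\textit{Sim}}=\frac1n\sum_{i=1}^nC'_i.$$

**Corollary 1** (Accuracy of $J_{\textit{Sim}}$). *Under the conditions of Theorem 1, for every data distribution supported on $\mathcal X$ and every cost in $[0,1]$,*
$$\mathbb E(J_{\textit{Sim}}-J)^2\le(\delta+\varepsilon)^2+\frac1{4n}.$$

*Proof.* Since $R$ is independent of $(X_{(1)},Y)$, the laws of $(\tau',X_{(1)},Y)$ and $(\tau,X_{(1)},Y)$ are within $\delta+\varepsilon$ in total variation. This bounds the bias. The summands are independent and lie in $[0,1]$, which bounds the variance. ∎

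**Remark 2** (Comparison with weighting). Let the agent acquire one uniform feature from each of $k$ groups of size $1/\kappa$. Then $\mathbb E L_p(R)^2=(1+\kappa(1-p)/p)^k$. Take a constant classifier and an independent fair label. Even with the true Q-function and unlimited simulations, the DRL term of [1] is $\frac12+L_p(R)(C-\frac12)$. For $p=1/2$ and $\kappa=k^{-1/2}$, its variance is $e^{(1+o(1))\sqrt k}$. For large $k$, Corollary 1 applies to every agent with these parameters.

## 6 The Price of Adaptivity

**Theorem 2** (Lower bound for all estimators). *There is an absolute constant $c_2>0$ such that the following holds. Let $k\ge2$ and*
$$\kappa\le p\le c_2\,\kappa\,\frac{\min\{k,\log(1/\kappa)\}}{\log k}.$$
*Then there are a finite set $\mathcal X$, an ordered $(\kappa,0)$-spread agent with budget $k$, a classifier, and two data distributions on $\mathcal X$ with these properties:*

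- *The misclassification probabilities satisfy $J_0\le1/8$ and $J_1\ge7/8$.*
- *The two laws of a record are within $e^{-k\kappa/(512p)}$ in total variation.*

*Consequently, every blocked simulator has error greater than $1/3$. With $n\le\frac14e^{k\kappa/(512p)}$ records, every estimator errs by at least $3/8$ with probability at least $3/8$ under one of the two distributions.*

The proof is in Appendix C. The agent combines many weakly informative features to decide which further feature to acquire. A record contains some of the features that the agent favors, but it does not reveal which ones they are.

By Eq. (3), the IPW estimator of [1] is thus optimal in this range, up to the constant in the exponent.

**Corollary 2** (Worst-case critical rate). *Let $p^*(k,\kappa)$ be the infimum of the rates at which every $(\kappa,0)$-spread agent with budget $k$ can be simulated with error at most $1/3$. As $k\to\infty$, uniformly in $\kappa\in(0,1]$,*
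$$p^*(k,\kappa)=\kappa\,\min\{k,\log(e/\kappa)\}\;k^{o(1)}.$$
*For ordered agents, the same holds up to factors polylogarithmic in $k$.*

*Proof.* The upper bounds are Proposition 2a and Theorem 1. If the range in Theorem 2 is nonempty, its upper end is a lower bound, because a record can always be thinned. Otherwise $\min\{k,\log(e/\kappa)\}=O(\log k)$, and it suffices to show $p^*\ge\kappa/3$. This follows from the agent that acquires one uniform feature out of $\lceil1/\kappa\rceil$. ∎

## 7 Discussion and Future Work

*1) Which agents can be evaluated without weights?* An agent that deterministically acquires $k$ features needs $p^k\ge1-\delta$, by Proposition 1. Theorem 1 is therefore a result about randomized agents. Their randomness may be concentrated in a few steps and followed by long deterministic stretches.

*Conclusion:* The relevant positivity condition is the spread of the whole acquired set.

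*2) Does a free acquisition order matter?* Our bounds match up to polylogarithmic factors for ordered agents, but only up to $k^{o(1)}$ in general. The loss arises because the same feature can be in demand at many different steps.

*Conclusion:* A free order costs at most $k^{o(1)}$. Whether the cost is polylogarithmic remains open.

*3) Is the simulator practical?* It needs known recording probabilities and samples from posteriors over exponentially many histories. Its constants are large, and we have run no experiments.

*Conclusion:* The results concern the information in a record. An efficient simulator is left for future work.

## 8 Conclusion

The bias of blocking can be removed by the choice of the simulated trajectory when the agent is spread, and only then. In the worst case, the required recording rate exceeds the spread by the factor $\min\{k,\log(e/\kappa)\}$, up to $k^{o(1)}$. Above this rate, a plain average has constant sample complexity. Below it, the exponential cost of weighting can be unavoidable.

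## Appendix A: Proof of Lemma 1

Fix $x$ and $\mathcal G$. In this appendix, $S$ is the set read by $\mathcal A$, and $L_s$ is defined from it. None of the constructions uses $\mathcal G$.

### A.1 A Bound on the Likelihood Ratio

**Lemma 3.** *Let $U=S\cup V$, with $V\sim\mathsf B_s$ independent of $\mathcal A$. For $0<\eta<1$,*
$$\mathbb P\big(\mathcal G,\ L_s(U)>(1+\kappa/s)^m\eta^{-2}\big)\le2\eta.$$

*Proof.* By Eq. (1), $\mathbb P(\mathcal G,U=u)=\mathsf B_s(u)L_s^{\mathcal G}(u)$. Hence $\mathbb P(\mathcal G,\ L_s^{\mathcal G}(U)<\eta L_s(U))\le\eta$. By Eq. (2), $\mathbb E[L_s^{\mathcal G}(U)\mid S]\le(1+\kappa/s)^m$. Markov's inequality completes the proof. ∎

### A.2 Reduction

We will construct a run with read set $B^*$, an event $\mathcal G^*$, and a set $W'\sim\mathsf B_{p'}$ determined by auxiliary randomness whose law does not depend on $x$. They will satisfy:

- **(a)** The triple $(\text{output},\mathbb I_{\mathcal G^*},B^*)$ has the law of $(\text{output of }\mathcal A,\mathbb I_{\mathcal G},S\cup V)$, where $V$ is an independent binomial set of rate at most $\kappa/r$.
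- **(b)** Given $B^*$ and $\mathbb I_{\mathcal G^*}$, a set $I$ disjoint from $B^*$ lies in $W'$ with probability at most $p'^{\,|I|}$.
- **(c)** $\mathbb P(\mathcal G^*,\ |B^*\setminus W'|>m/2)\le\varepsilon/(2r)$.

These properties imply Lemma 1. Let $\mathcal A'$ draw $W'$ first and the remaining auxiliary randomness given $W'$. It performs the run with $x_{W'}$ free. If it is about to exceed $m/2$ reads, it stops and outputs the empty trajectory. Put $\mathcal G'=\mathcal G^*\cap\{|B^*\setminus W'|\le m/2\}$. The claimed loss follows from (a) and (c).

Let $\bar\kappa=e^{1/r}\kappa\le p'$. Property (a) gives $\mathbb P(\mathcal G^*,T\subseteq B^*)\le(\kappa+\kappa/r)^{|T|}\le\bar\kappa^{|T|}$. The left side of Eq. (5) vanishes unless $T\cap I=\emptyset$. In that case, splitting according to $I_1=I\cap B^*$ and using (b) gives
$$\mathbb P(\mathcal G^*,T\subseteq B^*,I\subseteq W')\le\sum_{I_1\subseteq I}\bar\kappa^{|T|+|I_1|}\,p'^{\,|I\setminus I_1|}\le\bar\kappa^{|T|}(2p')^{|I|}.$$
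Dividing by $p'^{\,|I|}$ yields Eq. (5).

### A.3 Ordered Procedures

Put $s=\kappa/r$, $\eta=\varepsilon/(8r)$, and $U=S\cup V$ with $V\sim\mathsf B_s$. Let $\pi_i=\mathbb P(i\in U\mid U\cap[i-1])$, defined arbitrarily on null events. Since $\mathcal A$ is ordered, $\pi_i$ can be computed from the values on $U\cap[i-1]$.

Draw independent uniform variables $\zeta_i\in[0,1]$. For $i=1,\dots,d$, put $i$ into $U$ and read it if $\zeta_i\le\pi_i$. Then draw a history of $\mathcal A$ from its conditional law given $U$, which is possible by locality. This history supplies the output and the event $\mathcal G^*$. Set $B^*=U$ and $W'=\{i:\zeta_i\le p'\}$.

Property (a) holds by construction. Property (b) holds because, given $U$, the variables $\zeta_i$ with $i\notin U$ are independent and uniform on $(\pi_i,1]$.

For (c), let $H=\{i:\pi_i>p'\}$, $N=|U\cap H|$ and $\lambda=p'/(2s)$. Then $|U\setminus W'|\le N$. Whether $i\in H$ is determined by $U\cap[i-1]$. Successive conditioning therefore shows that
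$$\Phi(U)=\lambda^N\big(1+(\lambda-1)s\big)^{-|H|}$$
has mean one under $\mathsf B_s$. Under the actual law of $U$, this gives $\mathbb E[\Phi(U)/L_s(U)]\le1$. Similarly, $\mathbb E\,e^{-N+p'|H|/2}\le1$, because $1-\pi_i(1-1/e)\le e^{-p'/2}$ for $i\in H$.

Outside an event of probability $2\eta$, we thus have
$$\lambda^N\le\eta^{-1}L_s(U)\,e^{p'|H|/2}\le\eta^{-2}L_s(U)\,e^N.$$
By Lemma 3, $(\lambda/e)^N\le(1+r)^m\eta^{-4}$ on $\mathcal G^*$, except with total probability $4\eta$. The choice $\Gamma_0=2e(1+r)^2\eta^{-8}$ then gives $N\le m/2$, which proves (c).

### A.4 General Procedures

We make the procedure repeatedly forget how it arrived at the set of features it has read, and we do so on several time scales.

Let $b=\lceil e^{\sqrt{\Lambda\log k}}\rceil$, and let $D\ge1$ be the least integer with $b^{D-1}\ge m$. Put
$$s=\frac{\kappa}{rD},\qquad\eta=\frac{\varepsilon}{8rD},\qquad M=240\,D(1+rD)\eta^{-4},\qquad\lambda=M^{2D},\qquad q=2b\lambda s,$$
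and $s_j=1-(1-s)^j$. We have $D\le2+\sqrt{\log(k)/\Lambda}$ and $\log M=O(\Lambda)$. Hence some $\Gamma_0$ of the form (4) satisfies, for all $m\le k$,
$$\Gamma_0\kappa\ge\kappa+Dq\log(m/\eta).\tag{6}$$

A *marked procedure* reads an initial set and then performs $m$ steps. In step $t$, it makes random choices and announces a vector $a_t\ge0$ with $\sum_ia_t(i)\le1$. With probability $a_t(i)$, it makes a *cheap* request for feature $i$. With the remaining probability, it makes one *charged* request or no request. Requested features are read.

The procedure is *$(\ell,z)$-light* if, when the steps are divided into consecutive blocks of length $\ell$, it always holds that $\sum_{t\in\text{block}}a_t(i)\le z$ for every block and every $i$. The last block may be shorter.

**Claim.** For $j=1,\dots,D$, there are a marked procedure $\mathcal A_j$ and an event $\mathcal G_j$ such that:

1. $\mathcal A_j$ is $(b^{j-1},jq)$-light.
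2. Its initial set has law $\mathsf B_{s_j}$, and (a) holds with $V\sim\mathsf B_{s_j}$.
3. The probability that $\mathcal G_j$ occurs and more than $jm/(2D)$ requests are charged is at most $3j\eta$.

Let $\mathcal A_0$ be $\mathcal A$, padded to $m$ steps, with an empty initial set and all requests cheap. It satisfies items 2 and 3 with $\mathcal G_0=\mathcal G$.

**Construction for $j\ge2$.** Put $\ell=b^{j-2}$. In the *reference model*, $\mathcal A_{j-1}$ runs undisturbed and $V\sim\mathsf B_s$ is independent of it. The *state* of a pair (history $\omega$, set $V$) is $(U,c)$. Here $U$ is the union of $V$ and the features read in $\omega$, and $c$ is the number of charged requests in $\omega$.

The procedure $\mathcal A_j$ maintains such a pair. It first draws $V$ and the initial set of $\mathcal A_{j-1}$, and reads their union. In each block of $\ell$ steps, it does the following.

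- **Mark.** Let $H$ be the set of features whose values announced by $\mathcal A_j$, so far in the current block of length $b\ell$, sum to more than $q$.
- **Forget.** Redraw $(\omega,V)$ from its reference law at the current step, given the state. This needs only $x_U$ and the free values, by locality.
- **Continue.** Run $\mathcal A_{j-1}$ from $\omega$ to the end of the block and copy its requests, with one exception. A cheap request for $i\in H$ becomes charged if $\mathcal A_j$ has not yet read $i$, and is dropped otherwise.

The announced vectors are those of $\mathcal A_{j-1}$ with the entries in $H$ set to zero. A feature outside $H$ has accumulated at most $q$, and it gains at most $(j-1)q$ in the next short block. This proves item 1.

**Construction for $j=1$.** Put $\ell=1$. Let $\bar a(i)$ be the reference probability, given the state, that the next request is for $i$, and put $H=\{i:\bar a(i)>q\}$. Proceed as above, but draw the request first and the new pair conditionally on it. This leaves the joint law unchanged. The announced vector is $\bar a$ with the entries in $H$ set to zero, so item 1 holds.

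**Proof of item 2.** Redrawing preserves the state, and the set actually read is always $U$. By induction over blocks, the maintained pair has its reference law. We take the output from the final history, and let $\mathcal G_j$ be $\mathcal G_{j-1}$ evaluated on that history. Item 2 follows.

**Proof of item 3.** Consider one block. Let $B$ be the set read in the redrawn history, and let $A$ be the set added to it during the block, so that $|A|\le\ell$. Write $(U,c)$ and $(U',c')$ for the states before and after the block. Define
$$Q=(A\cap H)\setminus U,\qquad Z(u,y)=\frac{\mathbb P(U=u,\,c=y)}{\mathsf B_s(u)},$$
and define $Z'$ from $(U',c')$ in the same way. At most $|Q|$ requests are newly charged in this block. In both constructions, $|H|\le b\ell/q=\ell/(2\lambda s)$.

**Lemma 4.** $\ \mathbb E\Big[\big(\lambda^{|Q|}Z(U,c)/Z'(U',c')\big)^{1/2}\Big]\le(4e)^{\ell/2}$.

*Proof.* The variables $(B,A,V,c,c')$ have their reference law. Because of the redrawing, $H$ is conditionally independent of them given $(U,c)$. Define
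$$\tilde Z(u,y)=\mathbb E\sum_{A'\subseteq A}s^{-|B\cup A'|}\,\mathbb I(B\cup A'\subseteq u,\ c'=y).$$
This function is increasing in $u$. By Eq. (1),
$$\mathsf B_s(u)\,\tilde Z(u,y)=\mathbb E\sum_{A'\subseteq A}\mathbb I(U\cup A'=u,\ c'=y).\tag{7}$$
Summing over $(u,y)$ gives
$$\mathbb E\big[\tilde Z(U',c')/Z'(U',c')\big]\le2^\ell.\tag{8}$$

Next, let $f$ be disjoint from $u$. Keeping only the term $A'=f$ in Eq. (7) gives, for any $y_0$,
$$\mathsf B_s(u\cup f)\,\tilde Z(u\cup f,y)\ge\mathsf B_s(u)\,Z(u,y_0)\,\mathbb P(f\subseteq A,\ c'=y\mid U=u,\ c=y_0).$$
The last probability is unchanged by conditioning on $H$ as well. Put $\psi(f,y)=\mathbb P(Q=f,\,c'=y\mid U,c,H)$. Since $U\cup Q\subseteq U'$ and $s/(1-s)\le2s$, we obtain
$$\tilde Z(U',c')\ge\tilde Z(U\cup Q,c')\ge(2s)^{-|Q|}\,Z(U,c)\,\psi(Q,c').$$
Given $(U,c,H)$, the counter $c'$ has at most $\ell+1$ possible values, and $Q\subseteq H$. Hence
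$$\mathbb E\Big[\frac{\lambda^{|Q|}Z(U,c)}{\tilde Z(U',c')}\Big]\le\mathbb E\Big[\frac{(2\lambda s)^{|Q|}}{\psi(Q,c')}\Big]\le(\ell+1)\,\mathbb E(1+2\lambda s)^{|H|}\le(2e)^\ell.\tag{9}$$
The Cauchy–Schwarz inequality combines Eqs. (8) and (9). ∎

Let $N$ be the sum of $|Q|$ over the $n_b=\lceil m/\ell\rceil$ blocks. We have $n_b\le m$ and $n_b\ell\le2m$. Redrawing preserves the state, so the ratios $Z/Z'$ telescope. Lemma 4 and the inequality of arithmetic and geometric means give
$$\mathbb E\big(\lambda^NZ_{\rm first}/Z_{\rm last}\big)^{1/(2n_b)}\le(4e)^{\ell/2}.$$
With probability at least $1-\eta$, it follows that
$$\lambda^N\le(4e)^{2m}\eta^{-2m}\,Z_{\rm last}/Z_{\rm first}.$$

By item 2,
$$Z_{\rm first}=\frac{\mathsf B_{s_j}(U_{\rm first})}{\mathsf B_s(U_{\rm first})},\qquad Z_{\rm last}\le L_{s_j}(U_{\rm last})\,\frac{\mathsf B_{s_j}(U_{\rm last})}{\mathsf B_s(U_{\rm last})}.$$
At most $m$ elements are added to $U$. Since $s_j\le\min\{Ds,1/2\}$, each of them multiplies $\mathsf B_{s_j}/\mathsf B_s$ by at most $2D$. By Lemma 3, $L_{s_j}(U_{\rm last})\le(1+rD)^m\eta^{-2}$ on $\mathcal G_j$, except with probability $2\eta$.

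On $\mathcal G_j$, except with total probability $3\eta$, we thus have $\lambda^N\le M^m$, that is, $N\le m/(2D)$. The number of charged requests of $\mathcal A_j$ is at most $c_{\rm last}+N$, and $(c_{\rm last},\mathbb I_{\mathcal G_j})$ has its reference law. Item 3 follows by induction, and the claim is proved.

**Placing the cheap requests in $W'$.** The procedure $\mathcal A_D$ satisfies $\sum_ta_t(i)\le Dq$ for every $i$. Give each feature an independent unit-rate Poisson process on $[0,\infty)$, and a pointer that starts at $0$.

In step $t$, move pointer $i$ at speed $a_t(i)$, and start a fresh exponential clock of rate $1-\sum_ia_t(i)$. Stop at the first event. If pointer $i$ has reached a new point of its process, make the cheap request for $i$. If the fresh clock has rung, take the remaining option. By memorylessness, this implements $\mathcal A_D$ exactly, and each step lasts a standard exponential time. Take $\mathcal G^*=\mathcal G_D$, so that (a) holds.

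Define $z$ by $1-(1-s_D)e^{-z}=p'$. Let $W'$ consist of the initial set and all features with a Poisson point in $[0,z]$. Then $W'\sim\mathsf B_{p'}$, and Eq. (6) gives $z\ge p'-s_D\ge Dq\log(m/\eta)$.

With probability at least $1-\eta$, no step lasts longer than $\log(m/\eta)$. In that case, every cheap request lies in $W'$. Item 3 then gives (c), because $(3D+1)\eta\le\varepsilon/(2r)$.

Finally, an unread feature is not in the initial set, and its pointer has met no point. Given the run and $\mathbb I_{\mathcal G^*}$, the unexplored parts of the Poisson processes are still independent Poisson processes. Each unread feature therefore lies in $W'$ independently with probability at most $1-e^{-z}\le p'$. This proves (b) and completes the proof of Lemma 1. ∎

## Appendix B: Proof of Lemma 2

We follow the strategy of [13, 14]: a one-variable inequality with a derivative term is tensorized, and the derivatives are then bounded.

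### B.1 A Moment Inequality

Let $\xi_1,\dots,\xi_d$ be independent centered Bernoulli variables of variance $v$, and write $\xi^I=\prod_{i\in I}\xi_i$. For $t\ge2$ and coefficients $f_I$ in a Euclidean space, we claim that
$$\mathbb E\Big\|\sum_If_I\xi^I\Big\|^t\le\sum_K\big(v(2t)^t\big)^{|K|}\Big(\sum_{I\cap K=\emptyset}(3tv)^{|I|}\|f_{K\cup I}\|^2\Big)^{t/2}.\tag{10}$$

For one variable, Taylor's theorem and $|\xi|\le1$ give
$$\mathbb E\|a+b\xi\|^t\le\|a\|^t+\tfrac12t^2v\|b\|^2(\|a\|+\|b\|)^{t-2}.$$
If $t\|b\|\le\|a\|$, the last factor is at most $3\|a\|^{t-2}$. By convexity, the right side is then at most $(\|a\|^2+3tv\|b\|^2)^{t/2}$. Otherwise, the second term is at most $v(2t\|b\|)^t$. In both cases,
$$\mathbb E\|a+b\xi\|^t\le\big\|(a,\sqrt{3tv}\,b)\big\|^t+v(2t)^t\|b\|^t.$$
Apply this in the variable $\xi_d$, and apply the induction hypothesis to each of the two terms. They yield the terms of Eq. (10) with $d\notin K$ and $d\in K$, respectively.

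### B.2 Bounding the Derivatives

Write $h=\sum_Ia_I\xi'^I$, where $\xi'_i=\mathbb I(i\in W')-p'$ has variance $v'$. We may assume $h\ne0$. Put $\theta=1/(16t_1)$ and
$$h_K=\sum_{I\cap K=\emptyset}a_{K\cup I}\,\xi'^I,\qquad N_K=\sum_{I\cap K=\emptyset}(\theta v')^{|I|}a_{K\cup I}^2,\qquad\gamma=\max_K4^{-|K|}N_K^{1/2}.$$

The function $h_K$ is the alternating sum of the $2^{|K|}$ restrictions of $h$ obtained by fixing $W'\cap K$. Since $p'\le1/2$, the hypothesis bounds the mean of each restriction by $2^{|K|}\mu$. Hence $\mathbb E|h_K|\le4^{|K|}\mu$ and $|h_K|\le4^{|K|}$. With $t_1^*=t_1/(t_1-1)$, this gives
$$\|h_K\|_{t_1^*}\le4^{|K|}\mu^{1-1/t_1}.\tag{11}$$

Now let $\xi$ and $v$ be as in Section B.1. Suppose that $t\ge2$ and $\rho>0$ satisfy $16t\rho\le1$ and $16t\rho^2v\le\theta v'$. We claim that
$$\mathbb E\Big|\sum_{I\cap K=\emptyset}a_{K\cup I}\,\rho^{|I|}\xi^I\Big|^t\le N_K\,(4^{|K|}\gamma)^{t-2}.\tag{12}$$

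Let $\tilde N_K\le N_K$ be defined like $N_K$, with $\theta v'/2$ in place of $\theta v'$. By Eq. (10), the left side of Eq. (12) is at most
$$\sum_{K'\cap K=\emptyset}\big(v(2t\rho)^t\big)^{|K'|}\tilde N_{K\cup K'}^{t/2}\le(4^{|K|}\gamma)^{t-2}\sum_{K'\cap K=\emptyset}\big(v(2t\rho)^t4^{t-2}\big)^{|K'|}\tilde N_{K\cup K'}.$$
Since $t\,2^{2-t}\le2$, we have
$$v(2t\rho)^t4^{t-2}=4t^2\rho^2v\,(8t\rho)^{t-2}\le8t\rho^2v\le\theta v'/2.$$
By the binomial theorem, the last sum is at most $N_K$. This proves Eq. (12).

### B.3 Two Applications

First take $\xi=\xi'$, $t=t_1$ and $\rho=\theta$. The inner product of $h_K$ with the polynomial in Eq. (12) is $N_K$. Hölder's inequality gives
$$N_K\le\|h_K\|_{t_1^*}\,N_K^{1/t_1}\,(4^{|K|}\gamma)^{1-2/t_1}.$$
For a set $K$ attaining $\gamma$, this and Eq. (11) yield $\gamma\le\mu^{1-1/t_1}$. For $K=\emptyset$, we use $\|h\|_{t_1^*}\le(\mathbb Eh)^{1-1/t_1}$ and obtain
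$$N_\emptyset\le\mathbb E[h]\,\gamma^{(t_1-2)/(t_1-1)}\le\mathbb E[h]\,\mu^{1-2/t_1}.$$

Next take $\xi_i=\mathbb I(i\in W)-p''$, $t=t_2$ and $\rho=p'/p''=\theta/(16t_2)$. The conditions of Eq. (12) hold because $\rho v\le v'$. Since $\mathbb E[\xi'_i\mid W]=\rho\xi_i$, the polynomial for $K=\emptyset$ is $G$. Therefore
$$\mathbb E\,G^{t_2}\le N_\emptyset\,\gamma^{t_2-2}\le\mathbb E[h]\,\mu^{(t_2-1)(1-2/t_1)}.\qquad∎$$

## Appendix C: Proof of Theorem 2

### C.1 Construction

Put
$$g=p/\kappa,\qquad h=\lfloor\min\{k,\log(1/\kappa)\}\rfloor-1,\qquad w=\lfloor k/(h+1)\rfloor,\qquad\Delta=\frac1{16g}.$$
We take $c_2$ small. Then $wh\ge k/4$, $g\le k$, $\kappa\le e^{-h}$, and $h\Delta\ge\log(k)/(32c_2)$. Further, put
$$u=(\kappa/3)^{1/h}\le1/e,\qquad m=\Big\lceil\frac1{u\kappa}\Big\rceil,\qquad\phi=20w(1-\Delta)^h,\qquad N=\Big\lceil\frac{\log(20w)}{\phi u^h}\Big\rceil.$$
We have $20w\kappa\le\phi\le1/2$ and $N\le6\log(20w)/(\phi\kappa)\le\kappa^{-2}$.

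A *module* consists of $h$ groups of $m$ *ballots*, followed by bits $y_1,\dots,y_N$. A ballot is a feature whose value encodes a subset of $[N]$. The agent acquires one uniform ballot from each group. If their intersection is nonempty, it acquires $y_a$ for the smallest $a$ in the intersection, and this bit is the result of the module. Otherwise the result is $0$.

The agent processes $w$ modules in turn, so it is ordered and has budget $k$. The classifier predicts the parity of the results. The label is always $0$, so $J$ is the probability that this parity is $1$.

For $\sigma\in\{0,1\}$, define a law on one module as follows, independently over $a\in[N]$.

- With probability $\phi$, the index $a$ is *favored*. It belongs to each ballot independently with probability $u$, and $y_a=\sigma$.
- Otherwise, it belongs to each ballot independently with probability $(1-\Delta)u$, and $y_a$ is a fair bit.

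The intersection is empty with probability at most $(1-\phi u^h)^N\le1/(20w)$. Given the intersection, each of its members is unfavored with probability at most $(1-\Delta)^h/\phi=1/(20w)$. The result is therefore $\sigma$ with probability at least $1-1/(10w)$.

Call a module *regular* if no index belongs to more than $(1+1/h)um$ ballots of any group. By the Chernoff bound, a module is irregular with probability at most
$$hN\,e^{-um/(3h^2)}\le h\kappa^{-2}e^{-1/(3\kappa h^2)}\le\kappa,$$
since $h\le\log(1/\kappa)$ and $\kappa$ is small. Let $P_\sigma$ be the law conditioned on regularity. As $\kappa\le1/(40w)$, the result under $P_\sigma$ is $\sigma$ with probability at least $1-1/(8w)$.

Let $\mathcal X$ consist of all $w$-tuples of regular modules. For $i\in\{0,1\}$, distribution $i$ draws $(\sigma_1,\dots,\sigma_w)$ uniformly with parity $i$. It then draws the modules independently from $P_{\sigma_1},\dots,P_{\sigma_w}$. A union bound gives $J_0\le1/8$ and $J_1\ge7/8$.

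### C.2 Spread

Fix a regular module. A given set of $t$ ballots is acquired with probability at most $m^{-t}\le\kappa^t$. If $y_a$ is acquired as well, the ballots chosen in the other $h-t$ groups must contain $a$. The joint probability is at most
$$m^{-t}\big((1+1/h)u\big)^{h-t}\le e\,u^h(mu)^{-t}\le\kappa^{t+1}.$$
Two bits, or two ballots of the same group, are never acquired together. Given $x$, the runs on different modules are independent. The agent is therefore $(\kappa,0)$-spread.

### C.3 Indistinguishability

Consider one module before conditioning on regularity, and fix $R$. Suppose that $\ell$ ballots are recorded. The recorded data split into independent parts indexed by $a$. The law of part $a$ depends on $\sigma$ only if $y_a$ is recorded.

Let $f_1$ and $f_0$ be the laws of the $\ell$ membership indicators for a favored and an unfavored index. If $y_a$ is recorded, part $a$ has probability mass function
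$$(1-\phi)f_0(v)/2+\phi f_1(v)\,\mathbb I(y=\sigma).$$
We use the squared Hellinger distance $\mathsf H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2\le\sum(P-P')^2/(P+P')$. Between $\sigma=0$ and $\sigma=1$, it is for this part at most
$$\frac{2\phi^2}{1-\phi}\sum_v\frac{f_1(v)^2}{f_0(v)}\le4\phi^2(1+2\Delta^2u)^\ell.$$

The distance $\mathsf H^2$ is subadditive over independent parts. We average over $R$ and use $2\Delta^2u\cdot phm\le h\Delta/4$. For the whole module, this gives
$$\mathsf H^2\le4pN\phi^2e^{h\Delta/4}\le480\,gw\log(20w)\,e^{-3h\Delta/4}\le e^{-h\Delta/2}.$$
The last step uses $g,w\le k$ and the lower bound on $h\Delta$.

Let $\bar P_\sigma$ be the law of the recorded module under $P_\sigma$. Since $\mathrm{TV}\le\mathsf H$,
$$\mathrm{TV}(\bar P_0,\bar P_1)\le e^{-h\Delta/4}+2\kappa\le e^{-h\Delta/8}.$$
The two laws of an entire record differ by the signed measure $2^{1-w}(\bar P_0-\bar P_1)^{\otimes w}$. Their total variation distance is therefore
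$$\mathrm{TV}(\bar P_0,\bar P_1)^w\le e^{-wh\Delta/8}\le e^{-k\kappa/(512p)}.$$

This distance is below $1/12$ for small $c_2$. A simulator with error at most $1/3$, followed by the classifier, would separate the two laws by at least $3/4-2/3=1/12$, which is impossible.

For $n\le\frac14e^{k\kappa/(512p)}$, the laws of $n$ records are within $1/4$ in total variation. The test that compares an estimate with $1/2$ therefore fails with probability at least $3/8$ under one of them. When it fails, the estimate errs by at least $3/8$. ∎
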